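# Deconfliction of Multiple Speed-Controlled Fixed-Wing Aircraft without Sensing or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that any number of fixed-wing aircraft can be flown safely to their goals although no aircraft ever learns anything about another. The model is planar, free of obstacles and disturbances, and has a bounded turn rate. Speed is a direct input in an interval $0<v_{min}<v_{max}$. The aircraft share a coordinate frame, a starting time and a bound $L$ on trip length, and each computes its flight from its own initial state and goal. For arbitrary headings, it suffices that starts and goals be spaced by $C(d+\sqrt{\rho d})$, where $d$ is the safety distance, $\rho$ is the turning radius and $C$ depends only on $v_{min}/v_{max}$. Two fully informed aircraft already need spacing of this order. Arrival takes time $O(L^2)$, or $O(L^{4/3})$ when all starts and goals lie in a known disc of diameter $L$. Both exponents are optimal for such protocols. We also prove that fast speed changes are indispensable: for $d\le\rho$, these protocols need spacing $\Omega(\rho^{3/5}d^{2/5})$ under bounded acceleration and $\Omega(\rho^{2/3}d^{1/3})$ at constant speed.

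## I. Introduction

Conflict resolution for vehicles that can neither stop nor turn sharply is a long-standing problem in multi-agent control. Hybrid maneuvers for small encounters are verified in [2]. The roundabout policy of [3] is safe for any number of aircraft whose reserved turning discs are initially disjoint. For arbitrary headings, this calls for a spacing of about four turning radii. Barrier functions built from evading maneuvers are used in [4]. The framework of [5] gives infinite-horizon safety with a communication radius exceeding three times the radius of a loiter pattern. Centralized planners are given in [6] for fixed-wing fleets and, with bounded stretch, in [7] for holonomic robots.

Garg and Panagou [1] propose a five-mode hybrid protocol for aircraft with bounded speed and turn rate. They seek safety and convergence with a communication radius and an initial spacing that do not depend on the number $N$ of aircraft. They also ask how the design must change when communication is no longer continuously available.

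All of these methods give each aircraft, or a central planner, information about other aircraft. We ask how much is lost if there is none. This is the situation of a fleet whose data links and traffic sensors fail at the same moment. Route structures with prearranged crossings [8, 9] need little coordination, but they presuppose traffic that is already organized on the routes. Here the initial headings are arbitrary, and the spacing may be so small that each turning circle meets a very large number of others.

We call a protocol *blind* if the trajectory of each aircraft depends only on its own initial state and goal, expressed in a common frame and time. The contributions are as follows.

(i) In the kinematic model of [1], with $v_{min}<v_{max}$, we construct a blind protocol that is safe and convergent for every $N$ at spacing $O(d+\sqrt{\rho d})$. This is within a constant factor of what two aircraft need with complete information.

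(ii) We determine how the optimal blind arrival time grows with a known bound $L$ on trip length, the other parameters being fixed. It is $\Theta(L^2)$ in general and $\Theta(L^{4/3})$ when starts and goals lie in a known disc of diameter $L$.

(iii) We show that (i) fails by a power of $\rho/d$ if the speed is constant or changes at a bounded rate.

To our knowledge, no earlier protocol guarantees safety from arbitrary headings, at spacing far below the turning radius, without information about other aircraft. The information pattern resembles oblivious routing [10], except that timing is also fixed in advance and there are no queues. The proof of (iii) combines velocity averaging [12] with the splitting into high and low frequencies used for incidence lower bounds [13]. Our constants are large, and the results concern orders of growth.

Section II gives the model. Section III defines the five modes of the protocol, and Section IV analyzes them. Section V proves the main theorem, Section VI gives the lower bounds, and Section VII concludes.

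## II. Modeling and Problem Statement

### A. System Description

Aircraft $i\in\{1,\dots,N\}$ moves in the plane according to
$$\dot r_i=v_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i,\qquad 0<v_{min}\le v_i\le v_{max},\qquad |\omega_i|\le\omega_{max}.\tag{1}$$
As in [1], $v_i$ is continuous with no bound on its rate of change, and $\omega_i$ is piecewise continuous. Put
$$\rho=\frac{v_{max}}{\omega_{max}},\qquad r_{min}=\frac{v_{min}}{\omega_{max}},\qquad r_c=\frac{v_{min}+v_{max}}{2\omega_{max}}.$$
Aircraft $i$ has a goal $r_{gi}$. Its initial heading and its initial speed in $[v_{min},v_{max}]$ are arbitrary. The *spacing* $D$ enters through two assumptions.

**Assumption 1.** $|r_i(0)-r_j(0)|\ge D$ for all $i\ne j$.

**Assumption 2.** $|r_{gi}-r_{gj}|\ge D$ for all $i\ne j$.

We consider two types of mission.

- **Type A:** $|r_{gi}-r_i(0)|\le L$ for all $i$, with starts anywhere in the plane.
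- **Type B:** all starts and goals lie in a given disc of diameter $L$. The aircraft may leave the disc.

### B. Problem Statement

A *blind protocol* is a single deterministic map that assigns a trajectory of (1) on $[0,\infty)$ to each initial position, heading, speed and goal. It may depend on the input bounds, on $d$, $D$ and $L$, and on the disc in type B. It does not depend on $N$.

The protocol is *safe* if $|r_i(t)-r_j(t)|\ge d$ for all $i\neq j$ and $t\ge0$, in every mission of the given type that satisfies Assumptions 1 and 2. It *arrives by time $T$* if, from $T$ on, each aircraft loiters on the circle of radius $r_c$ about its goal.

### C. Notations

Through Section V we assume $\nu:=v_{min}/v_{max}<1$, and all constants depend only on $\nu$. For a small constant $d_0$ fixed below, take $\bar\rho=\max(\rho,d/d_0)$ as the unit of length and $v_{max}$ as the unit of speed. Then $d\le d_0$, and any path of curvature at most $1$ may be flown at any speed in $[\nu,1]$.

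We write $e^\perp$ for $e$ rotated by $\pi/2$ and $\{x\}$ for the fractional part of $x$. Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ with $\chi=0$ near $0$, $\chi=1$ near $1$, and $\chi'\le2$. We usually omit the aircraft index.

### D. Parameter Bounds

Headings are divided into finitely many *sectors*, each with its own reference speed.

**Lemma 1.** *There are pairwise non-parallel unit vectors $e_1,\dots,e_n$, speeds $u_1,\dots,u_n$ and numbers $p,\eta\in(0,1)$ such that the sets*
$$V_s=\{a(e_s+qe_s^\perp):\ |a-u_s|\le\eta,\ |q|\le p+\eta\}$$
*have the following properties.*

*(a) Every heading is the direction of some $e_s+qe_s^\perp$ with $|q|\le p$.*

*(b) Every $V\in V_s$ satisfies $\nu<|V|<1$.*

*(c) If $V\in V_s$ and $s'\ne s$, then $|V\cdot e_{s'}-u_{s'}|\ge2\eta$.*

*Proof.* See Appendix A. ∎

Let $\sigma=\min_{s\ne s'}|e_s^\perp\cdot e_{s'}|>0$. Let $T_0$ be the duration of the maneuver in Section III-C, which depends only on the data of Lemma 1. Set
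$$A=\frac{9}{\nu p\eta},\quad H=2T_0+20,\quad \ell=51nH,\quad n_1=\lceil4A\rceil+6,\quad n_2=2n^2n_1^2,\quad \Lambda=\frac{64}{\eta\sigma}.$$
Let $b\in(0,\ell^{-2}]$ be small in terms of these constants, as required in Lemma 2, and put $\mu=\eta b\Lambda^{-n_2}/50$. Let $K$ be the largest integer for which $\varepsilon=2^{-K}\ell$ satisfies
$$\mu\varepsilon^2\ge20Ad.\tag{2}$$
Finally, put
$$D=3A\varepsilon,\qquad \ell_k=2^k\varepsilon,\qquad t_k=A\ell_k.$$
Then $\ell_K=\ell$ and $16\sqrt d\le D\le C\sqrt d$. Choose $d_0$ so small that $K\ge1$ and $D\le1$. In particular $d\le\mu\varepsilon^2\le\varepsilon$.

### E. Design Overview

After flying a distance $x$, an aircraft can have met aircraft from about $(x/D)^2$ starting cells. If each cell receives its own along-track offset, in steps of $d$, all of them fit in a band of thickness $dx^2/D^2$. Over the same distance, an aircraft can move sideways by about $x^2/\rho$. Both lengths are quadratic in $x$. So when $D^2$ is a large multiple of $\rho d$, the band is much thinner than the available side-step at every scale up to $\rho$.

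The protocol uses speed to keep each aircraft in such a band, next to a moving line called a *front*. Parallel fronts merge in pairs, so an aircraft crosses only a bounded number of fronts each time $x$ doubles. Crossings are governed by periodic signals fixed in advance, and side-steps time each crossing for a green phase.

**Table 1. Modes of the protocol.**

| Mode | What | When |
|---|---|---|
| $q_1$ Join-Front | Reach a prescribed along-track position | $[0,t_0]$ |
| $q_2$ Ride-Front | Follow merging fronts and cross others on green | $[t_0,t_K]$ |
| $q_3$ Form-Up | Enter a common circling motion | After $t_K$ |
| $q_4$ Deliver | Follow a fixed timetable to the goal | After $q_3$ |
| $q_5$ Loiter | Circle the goal | After $q_4$ |

## III. Modes of the Hybrid System

### A. Join-Front ($q_1$)

The aircraft takes the first sector $s$ that represents its heading as in Lemma 1(a). It uses the coordinates $X=r\cdot e_s$ and $Y=r\cdot e_s^\perp$. Its *cell* and *phase* are
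$$(j_1,j_2)=\big(\lfloor X(0)/\varepsilon\rfloor,\lfloor Y(0)/\varepsilon\rfloor\big),\qquad \varphi=\varepsilon\big(j_1+\{j_2\sqrt2\}\big).$$
For $0\le k\le K$ define
$$\pi_k(x)=\ell_k\lfloor x/\ell_k\rfloor,\qquad F_k(x)=(1-\mu\ell_k)\pi_k(x)+\mu\ell_kx .$$

The *group* of the aircraft is the triple $(s,\pi_K(X(0)),\pi_K(Y(0)))$. Every possible group, occupied or not, is assigned a *head*
$$z=\big(u_st_K+\pi_K(X(0))\big)e_s+Y^*e_s^\perp,\qquad 0\le Y^*-\pi_K(Y(0))\le\ell .$$
We choose the heads pairwise at least $H$ apart, greedily along a fixed enumeration of the groups. This is possible because each head ranges over a segment of length $\ell=51nH$. At most $25n$ other such segments come within distance $H$ of it, and each of their heads excludes a length of at most $2H$.

The aircraft selects a $C^1$, piecewise quadratic *nominal path* $Y=g(X)$ through its initial position and heading, with $|g'|\le p$ and $|g''|\le\frac12$. It requires $g=Y^*$ for $X\ge X(0)+8\ell/p$. There is enough room: leveling takes a length of at most $2p$, and the remaining lateral transfer takes at most $(\ell+1)/p+4p$.

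In modes $q_1$ and $q_2$ the aircraft flies along
$$Y=g(X)+y,$$
where the offset $y$ starts at $0$ and is specified below. In $q_1$ it leaves its initial speed by a short continuous ramp, then keeps $|\dot X-u_s|\le\eta$, and ends with
$$X(t_0)=u_st_0+F_0(\varphi),\qquad \dot X(t_0)=u_s.$$
Such a profile exists because $|F_0(\varphi)-X(0)|\le\varepsilon$, so the required mean of $\dot X$ is within $1/A<\eta/4$ of $u_s$.

### B. Ride-Front ($q_2$)

For $0\le k<K$, *stage $k$* is the interval $[t_k,t_{k+1}]$. With $\chi_k(t)=\chi(t/t_k-1)$, the speed is chosen so that
$$X(t)=u_st+(1-\chi_k)F_k(\varphi)+\chi_kF_{k+1}(\varphi).\tag{3}$$
For $m\in\mathbb Z$, the *front* $(s,m)$ of stage $k$ is the moving line $r\cdot e_s=Z_{s,m}(t)$, where
$$Z_{s,m}(t)=u_st+(1-\chi_k)m\ell_k+\chi_k\pi_{k+1}(m\ell_k).$$
The aircraft's own front has $m=\lfloor\varphi/\ell_k\rfloor$. The definitions give
$$|X-Z_{s,m}|\le4\mu\ell_k^2,\qquad |\dot X-u_s|\le\eta,\qquad |\dot Z_{s,m}-u_s|\le\eta,\tag{4}$$
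where we used $|F_{k+1}-F_k|\le2\ell_k$ and $4/A\le\eta$.

Each pair of fronts $(s,m)$, $(s',m')$ of stage $k$ with $s<s'$ has a *signal*. Its *type* is
$$(k\bmod2,\ s,\ s',\ m\bmod n_1,\ m'\bmod n_1).$$
Give the types distinct numbers $\tau\in\{1,\dots,n_2\}$. The signal has period
$$P=b\,\ell_k^2\,\Lambda^{-\tau}.\tag{5}$$
It is green for $(s,m)$ when $t\bmod P\in[0,P/2)$, and green for $(s',m')$ otherwise. Every aircraft obeys the following rule.

> **Rule G.** In stage $k$, an aircraft may be within distance $w_k=5\mu\ell_k^2$ of a front of another sector only while the signal between that front and its own is green for its own.

The offset $y$ is used to comply. Call mode $q_1$ stage $-1$. In each stage $k\ge-1$ the aircraft makes one *side-step*, which changes $y$ to a new constant $y_k\in[0,b\ell_k^2]$. During the side-step, $y$ is a rescaled copy of $\chi$ as a function of $X$. Lemma 2 chooses the times and the values.

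### C. Form-Up ($q_3$)

Since $X(t_K)-X(0)\ge(\nu A-1)\ell\ge8\ell/p$, the nominal path is level at time $t_K$. The aircraft then has velocity $u_se_s$ and position
$$z+\xi e_s+y_{K-1}e_s^\perp,\qquad \xi=\mu\ell\,(\varphi-\pi_K(\varphi)).$$
Both $\xi$ and $y_{K-1}$ lie in $[0,1]$. We call $\xi$ the *start ticket*.

Let $o(t)$ be a fixed uniform motion at speed $(1+\nu)/2$ on the circle of radius $2$ about the origin. The aircraft first brings $y$ to $0$, keeping $\dot X=u_s$, slope at most $p$ and curvature at most $1$. Then all members of a group apply identical inputs that take them to
$$r(t)=o(t)+z+\xi e_s.$$
A Dubins path [11] reaches the circle, and a temporary change of speed on it corrects the phase. The whole maneuver fits in a time $T_0$ that is uniform over groups and phases.

From then on we write $r(t)=o(t)+a(t)$ and call $a$ the *anchor*. Distances between aircraft equal distances between their anchors. The motion $o$ has speed strictly between $\nu$ and $1$ and curvature $\frac12$. Hence every smooth anchor motion with $|\dot a|$ and $|\ddot a|$ below a fixed constant is admissible.

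In a *move*, all anchors travel along straight segments, possibly of zero length, with the same time profile $\chi$. If the lengths are bounded in advance by $S$, the move is given a fixed duration $C(1+S)$.

To finish $q_3$, each group slowly rotates its anchors about $z$ to $z+(\xi,0)$. It then translates them so that $z$ goes to a nearest point of $4\mathbb Z^2$.

### D. Deliver ($q_4$)

Points $c\in4\mathbb Z^2$ are *nodes*, and $c+[0,4)^2$ is the *block* of $c$. The *goal node* of an aircraft is the node whose block contains its goal.

Divide each block into $M\times M$ squares, where $M=\lceil8/D\rceil$. Number them $0,\dots,M^2-1$, row by row from the bottom, in the same way in every block. The *goal ticket* $\zeta$ is $d$ times the number of the square containing the goal. Since $16\sqrt d\le D\le1$, we have $\zeta\in[0,1]$. The squares have side at most $D/2$, so goals in the same block have tickets at least $d$ apart.

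An aircraft is *seated* at $c$ if its anchor is $c+(\xi,0)$. It is *berthed* at $c$ if its anchor is $c+(2,2+\zeta)$. There are two basic operations.

- **Shift.** All seated aircraft move by the same vector $\pm(4,0)$ or $\pm(0,4)$.
- **Transfer.** Selected seated aircraft move up to $c+(\xi,2+\zeta)$ and then right to their berths.

*Type A.* Each aircraft is seated within $O(1)$ of its start. The shifts follow a square spiral through all node displacements of length at most $L+O(1)$. A transfer is scheduled before the first shift and after each shift. An aircraft takes the transfer when it is at its goal node.

*Type B.* All occupied nodes and goal nodes lie in a known array of $Q^3\times Q^3$ nodes, where $Q$ is an integer and $Q^3=O(1+L)$. Count columns and rows of nodes from the lower left corner of this array. The node in column $m_1$ and row $m_2$ is determined by its *code*
$$\big(Qm_1+(m_2\bmod Q),\ \lfloor m_2/Q\rfloor\big)\in[0,Q^4)\times[0,Q^2).$$
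An aircraft whose present node has code $(\alpha,\beta)$ and whose goal node has code $(\alpha^*,\beta^*)$ proceeds as follows.

1. It moves horizontally to its seat in column $\alpha$, then vertically to row $\beta Q^2+\beta^*$.
2. Horizontal shifts run through all displacements of fewer than $Q^4$ columns in either direction. The aircraft transfers when it is in column $\alpha^*$.
3. The berthed aircraft descend together, one row at a time, for $Q^4$ steps. When an aircraft is in row $\beta^*$, it moves one unit to the right during a scheduled pause and stays there. At the end, all aircraft move one unit back.
4. It moves vertically to the row of its goal node, then horizontally to its berth at that node.

In both types, every aircraft is now berthed at its goal node. Two final moves take its anchor horizontally to the abscissa of the goal and then vertically to the goal.

### E. Loiter ($q_5$)

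With the anchors fixed at the goals, the common motion $o(t)$ is steered in time $O(1)$ onto the circle of radius $r_c$ about the origin. It stays there, at speed $(1+\nu)/2$.

## IV. Analysis of Individual Modes

### A. Input bounds in modes $q_1$ and $q_2$

**Lemma 2.** *If $b$ is sufficiently small, each aircraft can choose its side-steps from its own initial state so that it satisfies the input bounds and Rule G.*

*Proof.* Let $r^0(t)$ be the motion with $y\equiv0$. For a front $(s',m')$ of stage $k$ with $s'\ne s$, put
$$\Gamma(t)=r^0(t)\cdot e_{s'}-Z_{s',m'}(t).$$
Since $\dot r^0\in V_s$, Lemma 1 and (4) give
$$\eta\le|\dot\Gamma|\le2.\tag{6}$$
In particular $\Gamma$ is strictly monotone. The signed distance of the actual aircraft from this front is $\Gamma+\sigma'y$, where $\sigma'=e_s^\perp\cdot e_{s'}$ and $\sigma\le|\sigma'|\le1$.

*Step 1: few fronts matter.* In stage $k$ we have $0\le y\le b\ell_k^2$ and $w_k\le b\ell_k^2$. So Rule G concerns this front only at times when $|\Gamma|\le2b\ell_k^2$. These times form an interval of length at most $4b\ell_k^2/\eta$, which we call the *window* of the front. Windows do not depend on the offsets.

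If the window is nonempty, then $|\Gamma(t_k)|\le(2A+2)\ell_k$ by (6). As a function of $m'$, the value $\Gamma(t_k)$ is a constant minus $m'\ell_k$. Hence, for each $s'$, the indices with nonempty windows lie among fewer than $n_1$ consecutive integers. There are therefore at most $nn_1$ windows in a stage. Moreover, the signals belonging to the windows of two consecutive stages have pairwise different types.

*Step 2: placing the side-steps.* For small $b$, the windows of stage $k$ have total length at most $\ell_k$, while the stage has length $A\ell_k\ge9\ell_k$. Some interval of length $\ell_k/(nn_1+1)$ therefore avoids all of them. Place the side-step there. In stage $-1$, place it in such an interval after the initial ramp.

During this interval, $X$ advances by at least $\nu\ell_k/(nn_1+1)$ and $y$ changes by at most $b\ell_k^2$. Thus $|dy/dX|\le Cb\ell$ and $|d^2y/dX^2|\le Cb$, with $C$ independent of $b$. Choose $b$ so that these bounds are at most $\eta$ and $\frac12$. The path then has curvature at most $1$, and after the initial ramp the velocity lies in $V_s$. So the input bounds hold for all choices $y_k\in[0,b\ell_k^2]$.

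*Step 3: one window.* Throughout a window, $y$ has a constant value. Extend $\Gamma$ affinely beyond the stage, preserving (6), and let $t^*(y)$ solve $\Gamma(t^*)+\sigma'y=0$. Then $t^*$ is monotone and
$$\sigma/2\le|dt^*/dy|\le1/\eta .$$
The times at which $|\Gamma+\sigma'y|\le w_k$ lie within $w_k/\eta$ of $t^*$. By (5) and the choice of $\mu$, we have $w_k/\eta<P/8$. Hence Rule G holds in this window whenever $t^*(y)$ lies in the middle half of a green phase.

As $y$ runs through an interval of length $4P/\sigma$, the time $t^*$ sweeps a length of at least $2P$. It therefore covers such a middle half, whose length is $P/4$. We conclude:

> Every interval of offsets of length $4P/\sigma$ contains an interval of length $\eta P/4$ on which Rule G holds for this window.

*Step 4: all windows.* The value $y_k$ is used in the windows after side-step $k$ and before the next side-step, if any. These lie in stages $k$ and $k+1$. Order them by increasing type number, and let their periods be $P_1,P_2,\dots$. The types are distinct, so (5) gives
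$$P_1\le4b\ell_k^2/\Lambda,\qquad P_{j+1}\le4P_j/\Lambda .$$
By the choice of $\Lambda$,
$$4P_1/\sigma\le b\ell_k^2,\qquad 4P_{j+1}/\sigma\le\eta P_j/4 .$$
Starting from $[0,b\ell_k^2]$, apply Step 3 to the windows in this order. This gives nested nonempty intervals, and any point of the last one can serve as $y_k$. Each window involves only one $y_k$, so the choices for different $k$ do not interfere. ∎

### B. Safety of modes $q_1$ and $q_2$

**Lemma 3.** *Under Assumption 1, all aircraft stay at least $d$ apart on $[0,t_K]$. Members of the same group have start tickets at least $d$ apart.*

*Proof.* On $[0,t_0]$ all distances are at least $D-2t_0=A\varepsilon\ge d$. Suppose that two aircraft are closer than $d$ at some time in stage $k\ge0$.

If their sectors differ, then by (4) each is within $4\mu\ell_k^2+d\le w_k$ of the other's front. By Rule G, the signal between the two fronts is green for both, which is impossible.

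Suppose their sectors agree, and mark the second aircraft with primes. Their cells differ because $D>\sqrt2\,\varepsilon$. Their initial distance is at most $2t_{k+1}+d$, so
$$|j_2-j_2'|\le5A\ell_k/\varepsilon.\tag{7}$$
If $j$ is a nonzero integer and $m$ is the integer nearest to $j\sqrt2$, then $|2j^2-m^2|\ge1$ gives $|j\sqrt2-m|\ge1/(4|j|)$. Hence $|\varphi-\varphi'|\ge\varepsilon/(4|j_2-j_2'|)$ when $j_2\ne j_2'$. When $j_2=j_2'$, we have $|\varphi-\varphi'|\ge\varepsilon$. In both cases,
$$|\varphi-\varphi'|\ge\frac{\varepsilon^2}{20A\ell_k}.$$
Both $F_k(x)-\mu\ell_kx$ and $F_{k+1}(x)-\mu\ell_kx$ are nondecreasing. So (3) and (2) give
$$|X-X'|\ge\mu\ell_k|\varphi-\varphi'|\ge\frac{\mu\varepsilon^2}{20A}\ge d,\tag{8}$$
a contradiction.

Two members of a group satisfy (7) with $k=K-1$. Inequality (8) at time $t_K$ then reads $|\xi-\xi'|\ge d$. ∎

### C. Safety of mode $q_3$

**Lemma 4.** *Mode $q_3$ is safe and ends with different groups seated at different nodes.*

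*Proof.* Within a group, the differences in $X$ are preserved while $y$ is removed, and all later motions are rigid. Lemma 3 therefore gives separation. During the first $T_0$ time units, every aircraft stays within $T_0+2$ of its head. Afterwards its anchor and its destination node are within $4$ of the head. Different heads are at least $2T_0+20$ apart. ∎

### D. Safety of modes $q_4$ and $q_5$

**Lemma 5.** *Under Assumptions 1 and 2, modes $q_4$ and $q_5$ are safe.*

*Proof.* In a move, the difference of two anchors runs along a segment. So the pair is safe if one coordinate difference has the same sign, and modulus at least $d$, at both ends. We call this the *order test*.

Whenever a shift or transfer is performed, aircraft seated at one node belong to one group. Likewise, aircraft berthed at or transferring to one node have the same goal node. For type B, this holds because the row $\beta Q^2+\beta^*$ determines both $\beta$ and $\beta^*$. Thus seats at a node differ by at least $d$ in $\xi$, and berths by at least $d$ in $\zeta$.

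*Shift.* Seated aircraft move rigidly. Each always has its abscissa in $[0,1]+4\mathbb Z$ or its ordinate in $4\mathbb Z$. It is therefore at least $1$ from every berth.

*Transfer.* All activity at $c$ stays in $c+[0,2]\times[0,3]$, so different nodes do not interact. In the upward move, the aircraft coming from seats keep their distinct abscissae, which are at least $1$ from the berths. In the rightward move, the moving and berthed aircraft keep their distinct ordinates, which are at least $2$ above the seats.

*Steps 1 and 4 of type B.* In the horizontal move of step 1, each group moves rigidly. Groups in one row keep their order, since $\alpha$ increases with $m_1$. In the vertical move, members of a group are separated by $\xi$. Different groups in one column have the same value of $m_2\bmod Q$ and different values of $\beta$. Their initial and final rows are both ordered by $\beta$, so the order test applies.

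In step 4, aircraft with the same goal node move rigidly. Within a column the goal row increases with $\beta^*$, and within a row the goal column increases with $\alpha^*$. The order test applies again.

*Step 3 of type B.* Descending aircraft move rigidly at abscissae in $2+4\mathbb Z$, and stopped aircraft are at abscissae in $3+4\mathbb Z$. A sideways move at a node involves only aircraft with the same goal node, which are separated by $\zeta$.

*Final horizontal move.* Two ordinates differ by at least $d$ unless the goal nodes lie in the same row and the goal tickets agree. In that case the goals lie in corresponding squares of different blocks. The difference of abscissae starts at a nonzero multiple of $4$ and changes by at most $4/M\le\frac12$.

*Final vertical move.* Only goals whose abscissae differ by less than $d$ matter. Their ordinates differ by more than $D/2$, so they lie in different rows of squares. The higher goal has either a higher block or a larger ticket. Its berth is therefore higher by at least $d$, and the order test applies.

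In $q_5$, all distances equal the distances between the goals. ∎

## V. Switching Logic and Convergence to Goal

Every aircraft passes through $q_1\to q_2\to q_3\to q_4\to q_5$. The mode changes, stages and moves take place at times fixed in advance and common to all aircraft. There are finitely many of them, so Zeno behavior cannot occur.

**Theorem 1.** *Let $0<v_{min}<v_{max}$. There is a constant $C$, depending only on $v_{min}/v_{max}$, with the following property. For all $\omega_{max},d,L>0$ and either mission type, system (1) has a blind protocol that is safe for every $N$ at spacing*
$$D=C\big(d+\sqrt{\rho d}\big).$$
*It arrives by time*
$$T=C\,\frac{\rho+d}{v_{max}}\Big(1+\frac{L}{\rho+d}\Big)^{\lambda},$$
*where $\lambda=2$ for type A and $\lambda=4/3$ for type B.*

*Proof.* The sectors, heads, fronts, signals and timetable are fixed without reference to the fleet. Every other choice in Section III and Lemma 2 uses only the aircraft's own initial state and goal. The protocol is therefore blind.

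The input bounds hold by Lemma 2 and Section III-C. The speed is continuous, since $\dot X=u_s$ at the ends of each stage and the anchors are at rest at the ends of each move. Lemmas 3–5 give safety.

In normalized units, modes $q_1$–$q_3$ and the transition in $q_5$ take time $O(1)$. Mode $q_4$ takes $O((1+L)^2)$ for type A and $O(Q^4)=O((1+L)^{4/3})$ for type B. The spacing used is $O(\sqrt d)$, and any larger spacing also satisfies the assumptions. The unit of length $\bar\rho$ is comparable to $\rho+d$. Restoring units gives the stated bounds. ∎

**Remark 1.** Taking $r_{gi}=r_i(0)$ gives a procedure for a simultaneous loss of all links. Within time $O((\rho+d)/v_{max})$, each aircraft circles the point where it was when the links failed. Tracking errors of at most $e$ are tolerated by designing for the distance $d+2e$.

## VI. Limits of Blind Protocols

### A. Spacing and arrival time

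**Theorem 2.** *(i) If $D<\max(d,\frac12\sqrt{r_{min}d})$, there are initial states of two aircraft at distance $D$ from which no admissible inputs maintain separation.*

*(ii) Fix the input bounds, $d$ and $D$. There is $c>0$ such that, for all large $L$, a safe blind protocol arriving by time $T$ has $T\ge cL^2$ for type A and $T\ge cL^{4/3}$ for type B.*

*Proof.* (i) The case $D<d$ is immediate. Otherwise $d\le D<\frac12\sqrt{r_{min}d}$, which implies $2D<r_{min}$. Place the aircraft head-on at distance $D$. After flying a length $x\le r_{min}$, each has advanced at least $x/2$ along the common axis and is within $x^2/(2r_{min})$ of it. They are therefore abreast before either has flown more than $2D$. At that moment their distance is at most $4D^2/r_{min}<d$.

(ii) Here constants may depend on all fixed parameters. A *flight* is the trajectory assigned to a start and a goal in $D\mathbb Z^2$, with initial heading $0$ and speed $v_{max}$. Sample time at multiples of $d/v_{max}$, up to the first such time that is at least $T$. Divide the plane into squares of side $d/2$.

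Two flights in the same square at a sample time must share their start or their goal, since otherwise they form an unsafe mission. Pairwise intersecting edges of a bipartite graph have a common vertex. Hence all flights in the square share a start, or all share a goal. In the first case call it a *start square* at that time. At time $0$ every occupied square is a start square, because $D\ge d$.

Charge each flight to the last square and time at which it is in a start square. At the final sample, a square receives only boundedly many charges, since the goals of its flights are within $r_c+d$ of it. At an earlier sample, a charged flight next lies in one of at most $25$ nearby squares. All flights in that next square share a goal, so the two squares determine the flight. Consequently,
$$\#\text{flights}\le C(1+T)\cdot\#\text{squares visited}.$$

For type A, take the starts in a square of side $S$, with all goals within distance $L$. Then $cS^2L^2\le C(1+T)(1+S+T)^2$. Letting $S\to\infty$ gives the claim. For type B, take all starts and goals in the disc. Then $cL^4\le C(1+T)(1+L+T)^2$, which gives the claim. ∎

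**Remark 2.** By part (i), a spacing arbitrarily close to $d$, which the parameter bounds of [1] allow, cannot guarantee safety from arbitrary headings when $r_{min}>4d$.

**Remark 3.** The position fix cannot be dropped. Suppose a blind protocol commutes with translations, and let goals equal starts. At time $1/\omega_{max}$, the displacements for headings $0$ and $\pi$ differ by a vector of length at least $2r_{min}\sin1>r_{min}$. Two aircraft suitably offset by this vector collide. Hence such a protocol needs $D>r_{min}$.

### B. Limited speed control

Modes $q_1$ and $q_2$ use longitudinal accelerations that grow without bound as $d/\rho\to0$. The next theorem shows that this is unavoidable.

**Theorem 3.** *Let $d\le\rho$, and add to (1) the constraint $|\dot v_i|\le\kappa v_{max}\omega_{max}$ for a fixed $\kappa\ge0$. Every blind protocol that is safe for type A missions, even for $N=2$ only, satisfies*
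$$D\ge c\,\rho^{3/5}d^{2/5},$$
*where $c>0$ depends only on $\kappa$. If the speed is constant, then*
$$D\ge c\,\rho^{2/3}d^{1/3}.$$

*Proof.* See Appendix B. ∎

## VII. Conclusions and Future Work

In the kinematic fixed-wing model with a nondegenerate speed range, a common frame and clock can replace all sensing and communication between aircraft. The cost in spacing is a constant factor, for every fleet size. The cost in time is superlinear in the trip length, with optimal exponents $2$ and $4/3$.

Several questions remain. For constant speed or bounded acceleration we have proved only lower bounds on the spacing, and we do not know the optimal exponents. The dependence of the optimal arrival time on $d/\rho$ is also undetermined. Finally, the nested signal periods make the constant in Theorem 1 far too large for direct use, and a more economical signal design would be needed in practice.

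## References

[1] K. Garg and D. Panagou, "Hybrid Planning and Control for Multiple Fixed-Wing Aircraft under Input Constraints," arXiv:1806.07328, 2018.

[2] C. Tomlin, G. J. Pappas and S. Sastry, "Conflict Resolution for Air Traffic Management: A Study in Multiagent Hybrid Systems," *IEEE Trans. Automatic Control*, 43(4), 1998.

[3] L. Pallottino, V. G. Scordio, A. Bicchi and E. Frazzoli, "Decentralized Cooperative Policy for Conflict Resolution in Multivehicle Systems," *IEEE Trans. Robotics*, 23(6), 2007.

[4] E. Squires, P. Pierpaoli, R. Konda, S. Coogan and M. Egerstedt, "Composition of Safety Constraints for Fixed-Wing Collision Avoidance Amidst Limited Communications," arXiv:1906.03771.

[5] T. M. Vielmetti, D. R. Agrawal and D. Panagou, "R3R: Decentralized Multi-Agent Collision Avoidance with Infinite-Horizon Safety," arXiv:2510.06436, 2025.

[6] M. Feurgard, G. Hattenberger, N. Durand and S. Lacroix, "Safe and Wind-Aware Synchronous Path Planning for a Fleet of Fixed-Wing Constant Speed Aircraft," arXiv:2603.21789, 2026.

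[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated Motion Planning: Reconfiguring a Swarm of Labeled Robots with Bounded Stretch," arXiv:1801.01689, 2018.

[8] S. Devasia, D. Iamratanakul, G. Chatterji and G. Meyer, "Decoupled Conflict-Resolution Procedures for Decentralized Air Traffic Control," *IEEE Trans. Intelligent Transportation Systems*, 12(2), 2011.

[9] J. Yoo and S. Devasia, "Provably Safe Conflict Resolution With Bounded Turn Rate for Air Traffic Control," *IEEE Trans. Control Systems Technology*, 21(6), 2013.

[10] A. Borodin and J. E. Hopcroft, "Routing, Merging, and Sorting on Parallel Models of Computation," *J. Computer and System Sciences*, 30(1), 1985.

[11] L. E. Dubins, "On Curves of Minimal Length with a Constraint on Average Curvature, and with Prescribed Initial and Terminal Positions and Tangents," *American J. Mathematics*, 79(3), 1957.

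[12] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, "Regularity of the Moments of the Solution of a Transport Equation," *J. Functional Analysis*, 76(1), 1988.

[13] A. Cohen, C. Pohoata and D. Zakharov, "Lower Bounds for Incidences," *Inventiones Mathematicae*, 2025.

## Appendix

### A. Proof of Lemma 1

Take $n$ even and large. Let $\gamma=2\pi/n$, let $e_s$ have angle $s\gamma$, and put $p=\tan(0.6\gamma)$. With $u=(1+\nu)/2$, set $u_s=u$ for odd $s$ and $u_s=u/\cos2\gamma$ for even $s$. The sectors overlap, so (a) holds.

First take $\eta=0$. Property (b) holds for small $\gamma$. Let $V\in V_s$ make an angle $\beta\le0.6\gamma$ with $e_s$ and an angle $\alpha\in[0,\pi]$ with $e_{s'}$. Then $V\cdot e_{s'}=u_s\cos\alpha/\cos\beta$. We check that this differs from $u_{s'}$.

- If $s\ne s'$ have the same parity, then $\alpha\ge1.4\gamma>\beta$, so $V\cdot e_{s'}<u_{s'}$.
- If $s$ is odd and $s'$ is even, then $|V|\le u/\cos0.6\gamma<u_{s'}$.
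- If $s$ is even and $s'$ is odd, then $\alpha\le1.6\gamma$ or $\alpha\ge2.4\gamma$. In the first case $V\cdot e_{s'}>u$. In the second case,
$$V\cdot e_{s'}\le\frac{u\cos2.4\gamma}{\cos2\gamma\,\cos0.6\gamma}<u$$
for small $\gamma$, because $2.4^2>2^2+0.6^2$.

These are strict inequalities on compact sets. They persist, as does (a), when the $e_s$ are rotated slightly so that no two are parallel or antiparallel. By compactness, (b) and (c) then hold for a sufficiently small $\eta>0$. ∎

### B. Proof of Theorem 3

Notation in this appendix is independent of Section III, and constants depend only on $\kappa$. Normalize $v_{max}=\omega_{max}=1$ and write $D=\varepsilon$. Since $d\le1$, we may assume that $\varepsilon$ is small. It suffices to prove
$$d\le C\big(\varepsilon^3+\sqrt\kappa\,\varepsilon^{5/2}\big).\tag{9}$$

*Two families of flights.* Divide lengths and times by $\varepsilon$, and consider $0\le t\le4$. Let $\gamma$ be the trajectory assigned to position $x$, heading $\theta$, speed $1$ and goal $x$. Write $e_\theta=(\cos\theta,\sin\theta)$ and $h=\varepsilon^2+\kappa\varepsilon$. The input bounds give
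$$|\dot\gamma-e_\theta|\le C\varepsilon,\qquad |(\gamma-x-te_\theta)\cdot e_\theta^\perp|\le C\varepsilon,\qquad |(\gamma-x-te_\theta)\cdot e_\theta|\le Ch.\tag{10}$$

In family 1, choose $x$ uniformly in the disc of radius $\frac12$ about $(-2,0)$, and independently choose $\theta$ uniformly in $[-\frac1{10},\frac1{10}]$. The initial states of family 2 are obtained by rotating these by $\pi/2$. The two discs are more than $1$ apart, so trajectories from different families stay at least $d/\varepsilon$ apart. To ensure measurability, replace each trajectory by that of a nearest state in a finite $\varepsilon^2$-net of its family. This preserves (10).

Put $r=\min(d/\varepsilon,\varepsilon)$. Let $G\le Cr^{-2}$ be a smooth probability density supported in the open disc of radius $r/2$. Let $\psi\ge0$ be a fixed smooth function supported in $(0,4)$ with $\psi(2)>0$. For each family define
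$$f(t,z)=\psi(t)\,\mathbb E\,G(z-\gamma(t)).$$
Safety implies $\langle f^1,f^2\rangle=0$ in $L^2(dt\,dz)$. We estimate this product separately at low and high spatial frequencies.

*Low frequencies.* Let $f_0$ be $\psi(t)$ times the density of $x+te_\theta$. These are fixed bounded functions of compact support. For both families they are positive near $(t,z)=(2,0)$, so $c_0:=\langle f_0^1,f_0^2\rangle>0$.

For $\delta\in(0,1)$, let $\Pi$ be the spatial Fourier multiplier $\phi(\varepsilon|\xi|/\delta)$. Here $\phi$ is smooth and compactly supported, $0\le\phi\le1$, and $\phi=1$ on $[0,1]$. Thus $\Pi$ is convolution with a fixed Schwartz kernel dilated to width $\varepsilon/\delta$.

By (10), $f(t,\cdot)$ arises from $f_0(t,\cdot)$ by moving mass a distance of at most $C\varepsilon$. The mean value theorem applied to the kernel, followed by Young's inequality, gives $\|\Pi(f-f_0)\|_2\le C\delta$. Also $\Pi f_0\to f_0$ in $L^2$ as $\varepsilon\to0$. Fix $\delta$ small. For all small $\varepsilon$ we then have $\langle\Pi f^1,\Pi f^2\rangle\ge c_0/2$. Since $\langle f^1,f^2\rangle=0$, Plancherel's theorem in $(t,z)$ yields
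$$\int_{|\xi|\ge\delta/\varepsilon}|\hat f^1||\hat f^2|\,d\tau\,d\xi\ge c_0/2.\tag{11}$$

*High frequencies.* Divide the heading interval of a family into $J=\lceil1/\varepsilon\rceil$ equal parts $I_j$ with midpoints $\theta_j$. Write $f=\sum_jf_j$, where
$$f_j=\psi\,m_j,\qquad m_j=\mathbb E\big[1_{\theta\in I_j}G(z-\gamma(t))\big].$$
For fixed $(t,z,\theta)$, the condition $|z-\gamma(t)|\le r/2$ confines $x$ to a rectangle with sides $C\varepsilon$ and $C(r+h)$, by (10). Therefore
$$\|m_j\|_\infty\le CE,\qquad E:=\frac{\varepsilon^2(r+h)}{r^2}.$$
Since $\sum_jm_j$ has unit mass at each time, $\sum_j\|m_j\|_2^2\le CE$ on $0\le t\le4$. Differentiation gives
$$(\partial_t+e_{\theta_j}\cdot\nabla)f_j=\psi'm_j+\operatorname{div}g_j,\qquad g_j=\psi\,\mathbb E\big[1_{\theta\in I_j}(e_{\theta_j}-\dot\gamma)G(z-\gamma)\big],$$
and $|g_j|\le C\varepsilon m_j$. Define
$$W_j(\tau,\xi)=1+\frac{|\tau+e_{\theta_j}\cdot\xi|^2}{\varepsilon^2|\xi|^2},\qquad B(\tau,\xi)=\sum_jW_j^{-1}.$$
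Taking Fourier transforms, and using $\varepsilon|\xi|\ge\delta$ with $\delta$ fixed, we obtain
$$\sum_j\int_{|\xi|\ge\delta/\varepsilon}W_j|\hat f_j|^2\le CE.\tag{12}$$
By the Cauchy–Schwarz inequality,
$$|\hat f|^2\le B\sum_jW_j|\hat f_j|^2.\tag{13}$$

We claim that the factors of the two families satisfy $B^1B^2\le C$. Write $\xi=|\xi|e_\alpha$ and $s=-\tau/|\xi|$, so that $W_j=1+\varepsilon^{-2}(\cos(\theta_j-\alpha)-s)^2$.

If $\alpha$ is at least $\frac15$ from the central heading of a family, modulo $\pi$, then the numbers $\cos(\theta_j-\alpha)$ for that family are $c\varepsilon$-separated. Its factor $B$ is then bounded. This proves the claim unless $\alpha$ is within $\frac15$ of one of the two central headings.

By symmetry, suppose this happens for family 1. Then $B^2\le C$. Moreover, $|\cos(\theta_j-\alpha)|>0.9$ in family 1 and $|\cos(\theta_j-\alpha)|<0.3$ in family 2. If $|s|\le0.6$, then $B^1\le CJ\varepsilon^2\le C$. If $|s|>0.6$, then $B^2\le CJ\varepsilon^2$ and $B^1\le J$. The claim follows in both cases.

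Combining the claim with (12), (13) and the Cauchy–Schwarz inequality bounds the left side of (11) by $CE$. Hence $r^2\le C\varepsilon^2(r+h)$, and so
$$r\le C\big(\varepsilon^2+\sqrt\kappa\,\varepsilon^{3/2}\big).$$
For small $\varepsilon$ the right side is less than $\varepsilon$. Thus $r=d/\varepsilon$, which proves (9). ∎
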